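\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}

\title{Bounding Optimal Solutions after Data Modification \\ to within Any Fraction of Their True Change}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear classifier has been trained on $n$ instances with $d$ features, and a set $\cM$ of entries of the data matrix is then modified.
Hanada, Shibagaki, Sakuma and Takeuchi bounded the new optimal solution in time $\cO(|\cM|)$ with memory $\cO(n+d)$, but the radius of their bound can exceed the true change of the solution by a factor of order $\sqrt n$.
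For every smooth loss and every decomposable strongly convex penalty, we give bounds whose width is at most $\eps$ times the true primal-dual change.
The bounds are computed deterministically from a summary of the old data, and with high probability one summary is correct for all modifications at once.
For fixed accuracy and condition number, the memory remains $\cO(n+d)$, and for the standard losses and penalties the time remains $\cO(|\cM|)$.
We also prove that the size of the summary is optimal up to word length, and that $\Omega(nd)$ bits are needed if either smoothness or strong convexity is dropped.
\end{abstract}

\section{Introduction}

Training data are often corrected or replaced after a classifier has been deployed.
Re-training after every edit is too expensive for a large dataset, so one would like to say where the \emph{new} classifier lies using only the edit and a small amount of information kept from the \emph{old} one.
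Hanada et al.~\cite[Theorem 1]{hanada2016} showed how to do this.
They store $\cO(n+d)$ numbers, evaluate the duality gap of the old solution in the new problem in time $\cO(|\cM|)$, and turn the gap into a sphere around the old solution.

Such a sphere limits how far the solution can move, but it does not say where the solution went, and it can be far too large.
Take $d=1$, all entries and labels equal to $1$, the loss $\frac12(1-a)^2$ and the penalty $\frac12w^2$, and set one entry to zero.
The optimal $w$ moves by $1/(4n-2)$, whereas the sphere has radius greater than $1/(2\sqrt n)$.

In this paper we obtain bounds that are narrower than the movement itself, by any prescribed factor.
Concretely, let $\hat{\bm w}^*$ and $\tilde{\bm w}^*$ be the old and the new solutions.
When instances are modified, we compute a center $\check{\bm w}$ and a radius $\rho_P$ with
\begin{align}
 \|\check{\bm w}-\tilde{\bm w}^*\| \le \rho_P \le \frac{\eps}{2}\,\|\tilde{\bm w}^*-\hat{\bm w}^*\|, \label{eq:intro}
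\end{align}
and we determine $\|\tilde{\bm w}^*-\hat{\bm w}^*\|$ up to a factor $1\pm\eps$.
The same holds for the dual solution when features are modified, and for the primal-dual pair when arbitrary entries are modified.
The data matrix is never read again, and no third derivative is assumed.
The price is one randomized preprocessing step, and factors in time and memory that are polynomial in $1/\eps$ and in a condition number $\kappa$.

Our second contribution is a set of lower bounds.
The summary has $\cO(\min\{nd,(n+d)\kappa/\eps^2\})$ numbers, and we prove that this many bits are necessary.
The theorem of \cite{hanada2016} has three cases: (i) a smooth loss, (ii) a strongly convex penalty, and (iii) both.
Our bounds cover all of case (iii).
We prove that in cases (i) and (ii) a guarantee like \eqref{eq:intro} requires $\Omega(nd)$ bits, with any finite factor in place of $\eps$.

\subsection{Related Works}

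The bounds of \cite{hanada2016} use the gap spheres of safe screening~\cite{ndiaye2015}.
They were extended to the addition and removal of instances and features in \cite{hanada2023}.
The RYU ball~\cite{tran2023} refines the gap sphere, and reduces its radius by a factor between $\sqrt2$ and $2$.
For instance modifications with the $L_2$ penalty, Okumura et al.~\cite{okumura2015} derived a sphere from gradients, and Zhou et al.~\cite{zhou2020} cut it by a half-space obtained from a Taylor approximation.
When $n$ is unchanged that sphere passes through the old solution, so its diameter is at least the true change.
None of these works gives a guarantee of the form \eqref{eq:intro}.

A Newton step from the old solution is accurate for small deletions when the Hessian is Lipschitz~\cite{guo2020}, but it works with a $d\times d$ matrix.
Stephenson et al.~\cite{stephenson2020} speed this up for leave-one-out cross-validation by a low-rank approximation, with error bounds that involve third derivatives.
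Shi and Phillips~\cite{shi2020} obtain relative error for ridge regression from the Frequent Directions sketch~\cite{liberty2013}.
We also use a low-rank sketch.
For a non-quadratic problem this does not suffice, because a gradient still depends on $n+d$ nonlinear terms.

We therefore sample the \emph{increments} of these terms relative to the old solution.
This is the idea of SVRG~\cite{johnson2013}, which Van Waerebeke et al.~\cite{vru2026} anchor at the old optimum for unlearning.
Their method, like the quantum-inspired regression algorithms based on squared-norm sampling~\cite{gilyen2020}, samples the data afresh for each problem.
We need one stored sample that works for every modification and at every scale.
Dimension-free uniform convergence is known for gradients on a fixed ball~\cite{foster2018}, for Lipschitz Hessians~\cite{hendrikx2020}, and for regularized objective values~\cite{alishahi2024,alishahi2026}.
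Our estimate at a single scale follows the contraction argument of \cite{maurer2016,foster2018}.
Our iteration is an inexact form of strongly monotone mirror prox, with the regularizer taken from the objective as in~\cite{cohen2021}.
The lower bounds are encoding arguments, of the kind used for matrix sketches~\cite{ghashami2016} and for unlearning~\cite{cherapanamjeri2025}.

\section{Problem Setup and Background}

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$.
The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm.
The convex conjugate of $f$ is $f^*$.
We count operations on real numbers.
A square root, a rounded logarithm, or a derivative of a scalar loss or conjugate penalty has unit cost, and a singular value decomposition has its usual cubic cost.

\subsection{Convex Regularized Learning Problems}

Let $Z\in\RR^{n\times d}$ be the data matrix with each row $\bm z_i$ multiplied by its label $\pm1$.
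For a convex loss $\phi:\RR\to\RR_+$ and a convex penalty $\psi:\RR^d\to\RR_+$, the primal and the dual problems are
\begin{align*}
 \min_{\bm w}\ \mathcal P(\bm w):=\frac1n\sum_{i\in[n]}\phi(\bm z_i^\top\bm w)+\psi(\bm w),
 \qquad
 \max_{\bm\alpha}\ \mathcal D(\bm\alpha):=-\frac1n\sum_{i\in[n]}\phi^*(-\alpha_i)-\psi^*\Bigl(\frac1nZ^\top\bm\alpha\Bigr).
\end{align*}
As in \cite{hanada2016}, the penalty is \emph{decomposable}: $\psi(\bm w)=\sum_j\psi_j(w_j)$.
By Fenchel duality, a pair is optimal if and only if
\begin{align}
 n^{-1}Z^\top\bm\alpha\in\partial\psi(\bm w),\qquad -\alpha_i\in\partial\phi(\bm z_i^\top\bm w)\quad(i\in[n]), \label{eq:kkt}
\end{align}
and then $\mathcal P(\bm w)=\mathcal D(\bm\alpha)$.

\subsection{Small Data Modification}

Hats refer to the old problem and tildes to the new one.
A \emph{modification} is a nonempty set $\cM\subseteq[n]\times[d]$ of positions, listed with their old and new values, outside which $\tilde Z$ and $\hat Z$ agree.
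A listed entry may keep its value.
A row or a column is \emph{touched} if it meets $\cM$.
It is \emph{complete} if, in addition, all its old nonzero entries are listed.

A modification comes with a set $\Gamma$, which is either a set of complete rows or a set of complete columns.
The choice $\Gamma=\emptyset$ is always allowed, and covers the \emph{spot} scenario of \cite{hanada2016}.
In the \emph{instance} scenario every touched row is complete, and $\Gamma$ consists of these rows.
In the \emph{feature} scenario the same holds for columns.

\subsection{Decision Making by New Solution's Bounds}

Two tasks from \cite{okumura2015,hanada2016} show what \eqref{eq:intro} provides.
The first is to label a test instance $\bm x$ with the new classifier.
Its score lies within $\rho_P\|\bm x\|$ of $\bm x^\top\check{\bm w}$, so the label is determined whenever
$|\bm x^\top\tilde{\bm w}^*|>\eps\|\bm x\|\,\|\tilde{\bm w}^*-\hat{\bm w}^*\|$.
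In particular we can certify that a label has \emph{changed}, which no region containing the old solution can do.
The second task is to re-train only when the solution has moved by more than a tolerance.
Our two-sided estimate of the movement decides this unless the movement is within a factor $1\pm\eps$ of the tolerance.

\section{Efficient Computation of Bounds with Relative Error} \label{sec:main}

This section states the main theorem and describes the method.
We use the following properties, the first two of which are those of \cite{hanada2016}.

\medskip\noindent
{\bf Property A} (for loss function): $\phi$ is differentiable and $\phi'$ is $\gamma^{-1}$-Lipschitz.

\noindent
{\bf Property B} (for penalty function): $\psi$ is $\lambda$-strongly convex.

\noindent
{\bf Property C} (optional): each of $\gamma\phi''$ and $\lambda(\psi_j^*)''$, $j\in[d]$, agrees almost everywhere with a function whose total variation is at most a known number $V$.

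\medskip
Property C affects only one logarithm in the running time.
It holds with $V=2$ for the squared, squared hinge, smoothed hinge and logistic losses, and for the $L_2$ and elastic-net penalties.

Fix $\kappa\ge1$, and call $Z$ \emph{admissible} if $\|Z\|_F^2\le\kappa\, n\lambda\gamma$.
If the instances have norm at most one, we may take $\kappa=\max\{1,1/(\lambda\gamma)\}$.
We measure the true change outside $\Gamma$ by
\begin{align*}
 D_P^2:=\lambda\sum_{\text{columns }j\notin\Gamma}(\tilde w_j^*-\hat w_j^*)^2,\qquad
 D_D^2:=\frac\gamma n\sum_{\text{rows }i\notin\Gamma}(\tilde\alpha_i^*-\hat\alpha_i^*)^2,\qquad
 D:=\sqrt{D_P^2+D_D^2}.
\end{align*}

\begin{theorem} \label{theo:main}
Assume Properties A and B, and let $\eps,\delta\in(0,1)$.
Given an admissible $\hat Z$ and its optimal pair, a randomized algorithm computes in time $\cO(nd\kappa/\eps^2)$ a summary of $\cO((n+d)(r+1))$ numbers, where $r\le\min\{n,d\}$ and $r=\cO(\kappa/\eps^2)$.
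With probability at least $1-\delta$, the following holds simultaneously for all modifications with admissible $\tilde Z$.

A deterministic procedure, which reads only the summary and the modification, returns numbers $\rho,N_P,N_D$ and a description of a pair $(\check{\bm w},\check{\bm\alpha})$ such that
\begin{gather}
 \Bigl(\lambda\|\check{\bm w}-\tilde{\bm w}^*\|^2+\frac\gamma n\|\check{\bm\alpha}-\tilde{\bm\alpha}^*\|^2\Bigr)^{1/2}\le\rho\le\frac\eps2D, \label{eq:ball}\\
 |N_P-D_P^2|\le\frac\eps3D^2,\qquad |N_D-D_D^2|\le\frac\eps3D^2. \label{eq:norms}
\end{gather}
Its running time is
\begin{align*}
 \cO\Bigl((|\cM|+s)\,(r+1)\sqrt\kappa\,\log\frac{2\kappa}{\eps}\Bigr),
 \qquad
 s:=\frac{\kappa^2}{\eps^2}\log\frac{\kappa(2+H)}{\eps\delta}.
\end{align*}
Here $H=V$ under Property C. Otherwise $H=|\log D|$, with $H=0$ if $D=0$.
Afterwards each of the bounds
\begin{align*}
 \check w_j-\rho/\sqrt\lambda\le\tilde w_j^*\le\check w_j+\rho/\sqrt\lambda,
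 \qquad
 \check\alpha_i-\rho\sqrt{n/\gamma}\le\tilde\alpha_i^*\le\check\alpha_i+\rho\sqrt{n/\gamma}
\end{align*}
is evaluated in time $\cO(r+1)$.
\end{theorem}

\begin{corollary} \label{cor:main}
Apply Theorem~\ref{theo:main} with $\eps/(1+\kappa)$ in place of $\eps$.
In the instance scenario, \eqref{eq:intro} holds with $\rho_P=\rho/\sqrt\lambda$, and $N_P/\lambda$ is within a factor $1\pm\eps/3$ of $\|\tilde{\bm w}^*-\hat{\bm w}^*\|^2$.
In the feature scenario, the same statements hold for $\bm\alpha$, with the radius $\rho\sqrt{n/\gamma}$ and the estimate $nN_D/\gamma$.
\end{corollary}

The proofs are in Appendix~\ref{app:proof}.
Since the guarantee is simultaneous, modifications may accumulate in $\cM$ and may depend on earlier answers.

To compare with earlier bounds, let $G=\tilde{\mathcal P}(\hat{\bm w}^*)-\tilde{\mathcal D}(\hat{\bm\alpha}^*)$.
The spheres in \cite{hanada2016,hanada2023} have radii $\sqrt{2G/\lambda}$ and $\sqrt{2nG/\gamma}$.
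The function $\tilde{\mathcal P}$ is $\lambda$-strongly convex, $\tilde{\mathcal D}$ is $(\gamma/n)$-strongly concave, and their optimal values agree.
Hence $D^2\le2G$.
On every input, our radii are therefore at most $\eps/2$ times the gap radii, and at most $\eps$ times the radius of the corresponding RYU ball.
In the example of the introduction the gain is a factor of order $\sqrt n/\eps$.
Our intervals can also be intersected with those of \cite{hanada2016}, so that no coordinate bound becomes wider.

\paragraph{Rescaling.}
We use one index $k$ for the $d$ columns followed by the $n$ rows, and put
\begin{align*}
 \bm\xi:=\bigl(\sqrt\lambda\,\bm w,\ \sqrt{\gamma/n}\,\bm\alpha\bigr),\qquad
 A:=\frac{Z}{\sqrt{n\lambda\gamma}},\qquad
 K:=\begin{pmatrix}0&A^\top\\-A&0\end{pmatrix}.
\end{align*}
The matrix $K$ is skew-symmetric, and $\|K\|\le\sqrt\kappa$ for admissible $Z$.
Let $h_k(t)=\sqrt\lambda\,(\psi_k^*)'(\sqrt\lambda\,t)$ for a column and $h_k(t)=-\sqrt{\gamma/n}\,\phi'(-\sqrt{n\gamma}\,t)$ for a row.
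By Properties A and B these functions are nondecreasing and $1$-Lipschitz.
Condition \eqref{eq:kkt} reads $\bm\xi=h(K\bm\xi)$, where $h$ acts coordinatewise.
So the change $\bm\Delta:=\tilde{\bm\xi}^*-\hat{\bm\xi}^*$ satisfies
\begin{align}
 \bm\Delta=g(\tilde K\bm\Delta+\bm e),\qquad
 g(\bm t):=h(\hat K\hat{\bm\xi}^*+\bm t)-h(\hat K\hat{\bm\xi}^*),\qquad
 \bm e:=(\tilde K-\hat K)\hat{\bm\xi}^*. \label{eq:fixed}
\end{align}
Each $g_k$ is nondecreasing and $1$-Lipschitz, and $g_k(0)=0$.

Let $T$ be the set of touched indices, and let $\Pi$ be the projection that sets the coordinates in $\Gamma$ to zero.
Then $D=\|\Pi\bm\Delta\|$.
Because the members of $\Gamma$ are complete, the matrix $B:=\tilde K-\Pi\hat K\Pi$ is determined by the modification and has at most $2|\cM|$ nonzero entries, all in $T\times T$.
The vector $\bm e$ is supported on $T$.

\paragraph{The summary.}
Put $\theta:=\eps/100$.
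We compute a matrix $A'$, of some rank $r$, such that
\begin{align}
 \|\hat A-A'\|\le\theta,\qquad \|A'\|_F^2\le\kappa,\qquad\text{every nonzero singular value of $A'$ exceeds }\theta/2. \label{eq:lowrank}
\end{align}
From its thin singular value decomposition $A'=Q_D\Sigma Q_P^\top$ we form
\begin{align*}
 Q:=\begin{pmatrix}Q_P&0\\0&Q_D\end{pmatrix},\qquad
 \Lambda:=\begin{pmatrix}0&\Sigma\\-\Sigma&0\end{pmatrix},\qquad C:=Q\Lambda.
\end{align*}
Then $\|\hat K-CQ^\top\|\le\theta$.
Let $\bm q_k,\bm c_k\in\RR^{2r}$ be the rows of $Q$ and $C$.
For $\bm u\in\RR^{2r}$ define
\begin{align*}
 \Psi(\bm u):=\sum_k\bm q_k\,g_k(\bm c_k^\top\bm u),\qquad
 S_P(\bm u):=\sum_{\text{columns }k}g_k(\bm c_k^\top\bm u)^2,\qquad
 S_D(\bm u):=\sum_{\text{rows }k}g_k(\bm c_k^\top\bm u)^2.
\end{align*}
These sums are too long to evaluate, so we sample them.
Draw $k_1,k_2,\dots$ independently with probabilities $\pi_k:=\|\bm c_k\|^2/\|C\|_F^2$.
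For each integer $\ell$ put
\begin{align*}
 s_\ell:=\Bigl\lceil c_1\frac{\kappa^2}{\theta^2}\log\frac{\kappa(2+H_\ell)}{\theta\delta}\Bigr\rceil ,
\end{align*}
where $c_1$ is a large absolute constant, $H_\ell=V$ under Property C, and $H_\ell=|\ell|$ otherwise.
Define $\Psi^\ell,S_P^\ell,S_D^\ell$ by replacing each sum $\sum_ka_k$ with $s_\ell^{-1}\sum_{m\le s_\ell}a_{k_m}/\pi_{k_m}$, where $a_k=0$ outside the range of summation.
If $s_\ell>n+d$ we use the exact sums instead.
If $r=0$ the sums vanish and no sample is needed.
The summary consists of $\hat{\bm\xi}^*$, $\hat K\hat{\bm\xi}^*$, $Q$, $C$, $\bm\pi$ and $k_1,\dots,k_{n+d}$.

\paragraph{The procedure.}
A \emph{state} is a pair $\Theta=(\bm u,\bm b)$, with $\bm u\in\RR^{2r}$ and $\bm b$ supported on $T$.
It represents the vectors $\bm t=\Pi C\bm u+\bm b$ and $\bm v=g(\bm t)$, and $\bm v$ is our estimate of $\bm\Delta$.
Only their coordinates in $T$ are written down.
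\begin{enumerate}
\item Compute $\bm v_0:=(I-\Pi)g(\bm e)$, $\bm t_0:=B\bm v_0+\bm e$ and $\nu:=\|\Pi g(\bm t_0)\|/(3\kappa)$.
Set $\Theta=(\bm0,\bm t_0)$.
If $\nu=0$, return this state with $\rho=N_P=N_D=0$.
\item For a state $\Theta$, put $\ell:=\lceil\log_2\max\{\|\bm u\|,\nu\}\rceil$ and $F(\Theta):=(\bm y,\ B\bm v+\bm e)$, where
\begin{align*}
 \bm y:=\Psi^\ell(\bm u)+\sum_{k\in T}\bm q_k\bigl((\Pi\bm v)_k-g_k(\bm c_k^\top\bm u)\bigr).
\end{align*}
With $\eta:=1/(2\sqrt\kappa)$, repeat the following update $J:=\lceil 8\eta^{-1}\log(\kappa/\theta)\rceil$ times:
\begin{align*}
 \Theta^\circ:=\frac{\Theta+\eta F(\Theta)}{1+\eta},\qquad
 \Theta^+:=\frac{\Theta+\eta F(\Theta^\circ)}{1+\eta},\qquad \Theta\leftarrow\Theta^+.
\end{align*}
\item At the final state, with its own $\ell$, compute
\begin{align*}
 N_P:=S_P^\ell(\bm u)+\sum_{\text{columns }k\in T}\bigl((\Pi\bm v)_k^2-g_k(\bm c_k^\top\bm u)^2\bigr),
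\end{align*}
and compute $N_D$ in the same way from the rows.
Return the state, $N_P$, $N_D$ and $\rho:=\frac\eps3\sqrt{N_P+N_D}$.
\end{enumerate}
The pair $(\check{\bm w},\check{\bm\alpha})$ is the one that corresponds to $\hat{\bm\xi}^*+\bm v$.
Appendix~\ref{app:svm} specializes the method to the smoothed-hinge SVM.

\section{Lower Bounds on the Size of the Summary}

We now ask whether a smaller summary, or weaker assumptions, would suffice.
A \emph{$b$-bit scheme} maps the old matrix to a string of $b$ bits.
Its decoder receives this string, an old optimal pair and a modification.
It must return intervals that contain the coordinates of the new solution, and it may take any amount of time.
A randomized construction that works for all modifications with positive probability gives such a scheme, since we may select a successful string for each matrix.

\begin{theorem} \label{theo:lower}
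There is an absolute constant $c>0$ with the following properties.

\smallskip\noindent
(a) Let $\phi(a)=\frac12(1-a)^2$, $\psi=\frac12\|\cdot\|^2$ and $\gamma=\lambda=1$.
Let $\kappa\ge1$, $0<\eps\le c$ and $n,d\ge1/c$.
Suppose that, for all admissible old and new matrices, a $b$-bit scheme encloses each coordinate of $\tilde{\bm\xi}^*$ in an interval of width at most $\eps\|\bm\Delta\|$.
Then
\begin{align*}
 b\ge c\,\min\{nd,\ (n+d)\kappa/\eps^2\}.
\end{align*}

\noindent
(b) Let $\min\{n,d\}\ge c^{-1}\log(2nd)$, and let $L$ be any finite number.
A $b$-bit scheme has $b\ge c\,nd$ in each of the following situations.
\begin{enumerate}
\item[(b1)] $\phi(a)=\frac12(1-a)^2$ and $\psi=\frac12\|\cdot\|_1$. One complete column is replaced, and the intervals for $\tilde{\bm\alpha}^*$ have width at most $L\|\tilde{\bm\alpha}^*-\hat{\bm\alpha}^*\|$.
\item[(b2)] $\phi(a)=\max\{0,1-a\}$ and $\psi=\frac18\|\cdot\|^2$. One complete row is replaced, and the intervals for $\tilde{\bm w}^*$ have width at most $L\|\tilde{\bm w}^*-\hat{\bm w}^*\|$.
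\item[(b3)] $\phi$ and $\psi$ are as in (a). Touched rows need not be complete, and the intervals for $\tilde{\bm w}^*$ have width at most $L\|\tilde{\bm w}^*-\hat{\bm w}^*\|$.
\end{enumerate}
In each situation this remains true when the old matrix is restricted to an arbitrarily small neighborhood of a suitable matrix of rank one.
\end{theorem}

The proof is in Appendix~\ref{app:proof}.
Part (a) matches the memory in Theorem~\ref{theo:main} in all of $n$, $d$, $\kappa$ and $\eps$, except that it counts bits and Theorem~\ref{theo:main} counts numbers.
Parts (b1) and (b2) show that Corollary~\ref{cor:main} has no analogue under only one of Properties A and B.
Part (b3) explains why the guarantee for spot modifications refers to the primal-dual change and not to the primal change alone.
The primal guarantee can be recovered by listing the remaining nonzero entries of the touched rows.

\section{Conclusions}

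For smooth losses and decomposable strongly convex penalties, the solution after a data modification can be enclosed to within any fraction of its true change, without returning to the data.
The summary that achieves this has optimal size up to word length, and neither assumption can be dropped.
Our results are theoretical, and we have not tuned the constants or run experiments.
We do not know the best dependence of the running time on $\kappa$ and $\eps$, or whether the summary can be built deterministically in polynomial time.

\appendix
\section*{Appendix}
\section{Proofs} \label{app:proof}

The proof of Theorem~\ref{theo:main} uses four lemmas.
The first two concern the summary, and the last two concern equation \eqref{eq:fixed}.

\begin{lemma} \label{lem:sketch}
A matrix $A'$ satisfying \eqref{eq:lowrank}, and its singular value decomposition, can be computed in time $\cO(nd\kappa/\theta^2)$.
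Its rank is at most $4\kappa/\theta^2$.
\end{lemma}
\begin{proof}
In time $\cO(ndm)$, Frequent Directions~\cite{liberty2013} returns an $m\times d$ matrix $Y$ with $\|\hat A^\top\hat A-Y^\top Y\|\le2\|\hat A\|_F^2/m$.
Take $m=2\lceil4\kappa/\theta^2\rceil$, and let $P$ be the orthogonal projection onto the row space of $Y$.
Since $Y(I-P)=0$, we have $\|\hat A(I-P)\|^2\le2\kappa/m\le\theta^2/4$.
If $m\ge\min\{n,d\}$, take $P=I$ instead.
Obtain $A'$ from $\hat AP$ by deleting the singular values that are at most $\theta/2$.
This takes time $\cO(ndm)$ and gives \eqref{eq:lowrank}, which implies the bound on the rank.
\end{proof}

\begin{lemma} \label{lem:sample}
With probability at least $1-\delta$, for all integers $\ell$ and all $\bm u$ with $\|\bm u\|\le R:=2^\ell$,
\begin{align*}
 \|C(\Psi^\ell(\bm u)-\Psi(\bm u))\|\le\frac{\theta R}8,\qquad
 |S_P^\ell(\bm u)-S_P(\bm u)|\le\frac{\theta R^2}8,\qquad
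 |S_D^\ell(\bm u)-S_D(\bm u)|\le\frac{\theta R^2}8.
\end{align*}
\end{lemma}
\begin{proof}
We may assume $r\ge1$.
Indices with $\bm c_k=\bm0$ contribute nothing to the sums and are ignored.
Put $\beta=\|C\|_F^2\le2\kappa$, $\bar{\bm c}_k=\bm c_k/\|\bm c_k\|$ and
$\bar g_{k,\ell}(a)=g_k(R\|\bm c_k\|a)/(R\|\bm c_k\|)$.
Consider the five families of functions $f_{k,\ell}(a,a')$ on $[-1,1]^2$ given by
\begin{align*}
 a'\bar g_{k,\ell}(a),\qquad
 \pm\mathbf 1[k\text{ is a column}]\,\bar g_{k,\ell}(a)^2,\qquad
 \pm\mathbf 1[k\text{ is a row}]\,\bar g_{k,\ell}(a)^2.
\end{align*}
They are $2$-Lipschitz and take values in $[-1,1]$.
Extend them to $\RR^2$ by projection onto the square.
Write $\EE_\pi$ for the mean over $k\sim\bm\pi$ and $\EE_\ell$ for the average over $k_1,\dots,k_{s_\ell}$.
For each family let
\begin{align*}
 X_\ell:=\sup_{\|\bm x\|,\|\bm x'\|\le1}(\EE_\ell-\EE_\pi)\,f_{k,\ell}(\bar{\bm c}_k^\top\bm x,\bar{\bm c}_k^\top\bm x').
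\end{align*}
Since $\Lambda^\top\bm q_k=\bm c_k$, we have
$\ip{\bm x'}{\Lambda^\top\Psi(R\bm x)}=\beta R\,\EE_\pi[(\bar{\bm c}_k^\top\bm x')\,\bar g_{k,\ell}(\bar{\bm c}_k^\top\bm x)]$.
Similarly, $S_P(R\bm x)$ and $S_D(R\bm x)$ are $\beta R^2$ times the means of the two nonnegative families.
The sampled sums satisfy the same identities with $\EE_\ell$.
Also $\|C\bm\zeta\|=\|\Lambda^\top\bm\zeta\|$ for every $\bm\zeta$.
It is thus enough to prove $X_\ell\le7\vartheta$ for every $\ell$ and all five families, where $\vartheta:=\theta/(112\kappa)$.

\emph{One scale.}
The contraction inequality of \cite{maurer2016} states that, for $L$-Lipschitz functions $f_m:\RR^2\to\RR$ and a set of sequences $(a_m,a_m')_m$,
\begin{align*}
 \EE\sup\sum_m\sigma_mf_m(a_m,a_m')\le\sqrt2L\;\EE\sup\sum_m(\sigma_ma_m+\sigma_m'a_m'),
\end{align*}
where $\sigma_m,\sigma_m'$ are independent uniform signs.
In our case the last expectation equals $2\EE\|\sum_m\sigma_m\bar{\bm c}_{k_m}\|\le2\sqrt{s_\ell}$.
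Symmetrization gives $\EE X_\ell\le8\sqrt2/\sqrt{s_\ell}$, which is at most $\vartheta/2$ when $c_1$ is large.
Changing one draw changes $X_\ell$ by at most $2/s_\ell$, so McDiarmid's inequality gives
\begin{align}
 \Pr(X_\ell>\vartheta)\le\exp(-s_\ell\vartheta^2/8). \label{eq:onescale}
\end{align}
If $H_\ell=|\ell|$, the right-hand side is at most $\delta/(10(2+|\ell|)^2)$.
A union bound over $\ell$ and the five families finishes this case.

\emph{All scales under Property C.}
Now $s_\ell=s_0$ and $\EE_\ell=\EE_0$ for all $\ell$.
Each $g_k'$ has a version with total variation at most $V$, and $\bar g_{k,\ell}(a)=\int_0^ag_k'(2^\ell\|\bm c_k\|\tau)\,d\tau$.
Therefore the numbers $\chi_{k,\ell}:=\sup_{|a|\le1}|\bar g_{k,\ell+1}(a)-\bar g_{k,\ell}(a)|$ satisfy
\begin{align*}
 \sum_\ell\chi_{k,\ell}\le\int_{-1}^1\sum_\ell\bigl|g_k'(2^{\ell+1}\|\bm c_k\|\tau)-g_k'(2^\ell\|\bm c_k\|\tau)\bigr|\,d\tau\le2V.
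\end{align*}
Group the integers $\ell$ by the value of $\lfloor\vartheta^{-1}\sum_{\ell'<\ell}\EE_\pi\chi_{k,\ell'}\rfloor$.
This gives at most $1+2V/\vartheta$ intervals, which do not depend on the sample.

Fix one interval and a member $\ell_0$ of it.
Let $\chi_k$ be the smaller of $2$ and $\sum_\ell\chi_{k,\ell}$, where the sum is over those $\ell$ for which both $\ell$ and $\ell+1$ lie in the interval.
Then $\EE_\pi\chi_k\le\vartheta$, and $|f_{k,\ell}-f_{k,\ell_0}|\le2\chi_k$ for every $\ell$ in the interval.
By Hoeffding's inequality and \eqref{eq:onescale}, except with probability $6\exp(-s_0\vartheta^2/8)$ we have $\EE_0\chi_k\le2\vartheta$ and $X_{\ell_0}\le\vartheta$ for all five families.
On that event $X_\ell\le\vartheta+4\vartheta+2\vartheta=7\vartheta$ throughout the interval.
A union bound over the intervals completes the proof.
\end{proof}

\begin{lemma} \label{lem:stable}
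Every $\bm v\in\RR^{d+n}$ satisfies $\|\bm v-\bm\Delta\|\le(1+\sqrt\kappa)\,\|\bm v-g(\tilde K\bm v+\bm e)\|$.
\end{lemma}
\begin{proof}
Let $\bm v'=g(\tilde K\bm v+\bm e)$.
Since each $g_k$ is nondecreasing and $1$-Lipschitz, and $\tilde K$ is skew-symmetric,
\begin{align*}
 \|\bm v'-\bm\Delta\|^2\le\ip{\bm v'-\bm\Delta}{\tilde K(\bm v-\bm\Delta)}=\ip{\bm v'-\bm\Delta}{\tilde K(\bm v-\bm v')}.
\end{align*}
So $\|\bm v'-\bm\Delta\|\le\sqrt\kappa\|\bm v-\bm v'\|$, and the triangle inequality gives the claim.
\end{proof}

The function $\Phi(\bm t)=\sum_k\int_0^{t_k}g_k$ is convex and $1$-smooth.
Its Bregman divergence $\cB(\bm t,\bm t')=\Phi(\bm t)-\Phi(\bm t')-\ip{g(\bm t')}{\bm t-\bm t'}$ therefore satisfies the standard relations
\begin{gather}
 \tfrac12\|g(\bm t)-g(\bm t')\|^2\le\cB(\bm t,\bm t')\le\tfrac12\|\bm t-\bm t'\|^2, \label{eq:breg}\\
 \cB(\bm t,\bm t'')-\cB(\bm t',\bm t'')-\cB(\bm t,\bm t')=\ip{g(\bm t')-g(\bm t'')}{\bm t-\bm t'}. \label{eq:three}
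\end{gather}
Put $\bm t^*=\tilde K\bm\Delta+\bm e$, so that $g(\bm t^*)=\bm\Delta$.
For a vector $\bm t$ we write $\bm v=g(\bm t)$, $\bm\omega=\bm v-\bm\Delta$ and $W=\cB(\bm t,\bm t^*)$.
The superscripts $\circ$ and $+$ carry over to these quantities.

\begin{lemma} \label{lem:step}
Let $\eta=1/(2\sqrt\kappa)$, and suppose that
\begin{align*}
 (1+\eta)\bm t^\circ=\bm t+\eta(\tilde K\bm v+\bm e+\bm p),\qquad
 (1+\eta)\bm t^+=\bm t+\eta(\tilde K\bm v^\circ+\bm e+\bm p^\circ).
\end{align*}
Then $(1+\eta)W^+\le W-\frac\eta4\|\bm\omega^\circ\|^2+2\eta(\|\bm p\|^2+\|\bm p^\circ\|^2)$.
\end{lemma}
\begin{proof}
Put $\bm a=\bm v^+-\bm v^\circ$.
Adding \eqref{eq:three} for the triples $(\bm t,\bm t^+,\bm t^*)$ and $(\bm t,\bm t^\circ,\bm t^+)$ gives
\begin{align*}
 W-W^+-\cB(\bm t^\circ,\bm t^+)-\cB(\bm t,\bm t^\circ)=\ip{\bm\omega^+}{\bm t-\bm t^+}-\ip{\bm a}{\bm t-\bm t^\circ}.
\end{align*}
By hypothesis, $\bm t-\bm t^+=\eta(\bm t^+-\bm t^*-\tilde K\bm\omega^\circ-\bm p^\circ)$ and $\bm t-\bm t^\circ=\eta(\bm t^\circ-\bm t^*-\tilde K\bm\omega-\bm p)$.
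Since $\bm\omega^+=\bm\omega^\circ+\bm a$ and $\tilde K$ is skew-symmetric, the right-hand side equals $\eta$ times
\begin{align*}
 \bigl[\ip{\bm\omega^+}{\bm t^+-\bm t^*}-\ip{\bm a}{\bm t^\circ-\bm t^*}\bigr]
 +\ip{\bm a}{\tilde K(\bm v-\bm v^\circ)}-\ip{\bm\omega^\circ}{\bm p^\circ}+\ip{\bm a}{\bm p-\bm p^\circ}.
\end{align*}
We have $\ip{\bm\omega^+}{\bm t^+-\bm t^*}=W^++\cB(\bm t^*,\bm t^+)$.
By \eqref{eq:three} for $(\bm t^*,\bm t^\circ,\bm t^+)$, the bracket equals $W^++\cB(\bm t^\circ,\bm t^+)+\cB(\bm t^*,\bm t^\circ)$, which is at least $W^++\frac12\|\bm\omega^\circ\|^2$.
Using \eqref{eq:breg} and $\eta\|\tilde K\|\le\frac12$, we obtain
\begin{align*}
 (1+\eta)W^+\le{}&W-\tfrac12\|\bm a\|^2-\tfrac12\|\bm v-\bm v^\circ\|^2-\tfrac\eta2\|\bm\omega^\circ\|^2\\
 &+\tfrac12\|\bm a\|\|\bm v-\bm v^\circ\|+\eta\|\bm\omega^\circ\|\|\bm p^\circ\|+\eta\|\bm a\|\|\bm p-\bm p^\circ\|.
\end{align*}
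The last three terms are at most $\frac14\|\bm a\|^2+\frac14\|\bm v-\bm v^\circ\|^2$, $\frac\eta4\|\bm\omega^\circ\|^2+\eta\|\bm p^\circ\|^2$ and $\frac14\|\bm a\|^2+\eta^2\|\bm p-\bm p^\circ\|^2$, respectively.
Finally $\eta^2\|\bm p-\bm p^\circ\|^2\le\eta(\|\bm p\|^2+\|\bm p^\circ\|^2)$, because $\eta\le\frac12$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:main}}

\begin{proof}
Lemma~\ref{lem:sketch} gives the preprocessing time and the size of the summary.
We work on the event of Lemma~\ref{lem:sample}.
This event involves only $g$, $Q$, $C$ and the sample, so it does not depend on the modification.
Fix any modification with admissible $\tilde Z$.

\emph{The initial state.}
The set $\Gamma$ contains only rows or only columns, so $(I-\Pi)\tilde K(I-\Pi)=0$.
By \eqref{eq:fixed},
\begin{align*}
 \|(I-\Pi)(\bm\Delta-\bm v_0)\|\le\|(I-\Pi)\tilde K\bm\Delta\|=\|(I-\Pi)\tilde K\Pi\bm\Delta\|\le\sqrt\kappa D .
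\end{align*}
Hence $D\le\|\bm\Delta-\bm v_0\|\le\sqrt{1+\kappa}\,D$.
As $\Pi\bm v_0=\bm0$, we have $\bm t_0=\tilde K\bm v_0+\bm e$, and thus
\begin{align}
 \|\bm t_0-\bm t^*\|\le\sqrt2\,\kappa D. \label{eq:init}
\end{align}
It follows that $\|\Pi g(\bm t_0)\|\le D+\sqrt2\kappa D\le3\kappa D$.
Moreover $\bm t_0$ and $\bm e$ agree on $\Gamma$, so $g(\bm t_0)-\bm v_0=\Pi g(\bm t_0)$.
Lemma~\ref{lem:stable} then gives $D\le2\sqrt\kappa\,\|\Pi g(\bm t_0)\|$.
Altogether,
\begin{align}
 D/(6\kappa^{3/2})\le\nu\le D. \label{eq:nu}
\end{align}
If $\nu=0$, then $D=0$ and $\bm t_0=\bm t^*$, so the output of step 1 is exact.
From now on assume $\nu>0$.

\emph{The error of one evaluation of $F$.}
For a state, put $\mu:=\max\{0,\|\bm u\|-2D\}$ and $m:=\|\bm\omega\|+\mu/2$.
By \eqref{eq:nu}, its scale $R=2^\ell$ satisfies $\|\bm u\|\le R\le2(2D+\mu)$.
For $k\notin T$ we have $(\Pi\bm v)_k=g_k(\bm c_k^\top\bm u)$.
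Therefore
\begin{align*}
 \bm y=Q^\top\Pi\bm v+\bm\zeta,\qquad\bm\zeta:=\Psi^\ell(\bm u)-\Psi(\bm u).
\end{align*}
Lemma~\ref{lem:sample} gives $\|C\bm\zeta\|\le\frac\theta2(D+\mu/2)$.
All singular values of $C$ exceed $\theta/2$, so $\|\bm\zeta\|\le D+\mu/2$.
Next, since $\tilde K=\Pi\hat K\Pi+B$,
\begin{align*}
 \Pi C\bm y+B\bm v+\bm e=\tilde K\bm v+\bm e+\bm p,\qquad
 \bm p:=\Pi(CQ^\top-\hat K)\Pi\bm v+\Pi C\bm\zeta.
\end{align*}
From $\|\Pi\bm v\|\le D+\|\bm\omega\|$ we conclude that
\begin{align}
 \|\bm y\|\le2D+m,\qquad\|\bm p\|\le\theta(2D+m). \label{eq:err}
\end{align}
The vector $\bm t$ is linear in the state.
So an update in step 2 satisfies the hypothesis of Lemma~\ref{lem:step}, with $\bm p$ and $\bm p^\circ$ the errors at $\Theta$ and $\Theta^\circ$.

\emph{Convergence.}
The sampling error grows with $\|\bm u\|$, which $W$ does not control.
We therefore use the potential $\cL:=W+\mu^2/16$.
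By \eqref{eq:err}, $(1+\eta)\mu^\circ\le\mu+\eta m$ and $(1+\eta)\mu^+\le\mu+\eta m^\circ$.
Convexity of the square gives
\begin{align}
 (1+\eta)(\mu^\circ)^2\le\mu^2+\eta m^2,\qquad(1+\eta)(\mu^+)^2\le\mu^2+\eta(m^\circ)^2. \label{eq:mu}
\end{align}
Using $\|\bm\omega\|^2\le2W$ and $\eta\le\frac12$, we get in turn
\begin{align*}
 m^2\le2\|\bm\omega\|^2+\tfrac12\mu^2\le8\cL,\qquad
 (\mu^\circ)^2\le\mu^2+\|\bm\omega\|^2\le16\cL,\qquad
 (m^\circ)^2\le2\|\bm\omega^\circ\|^2+8\cL.
\end{align*}
By \eqref{eq:err}, $\|\bm p\|^2\le8\theta^2D^2+2\theta^2m^2$, and likewise for $\bm p^\circ$.
Lemma~\ref{lem:step} and \eqref{eq:mu} now yield
\begin{align*}
 (1+\eta)\cL^+
 &\le\cL+\eta\Bigl(-\tfrac14\|\bm\omega^\circ\|^2+32\theta^2D^2+4\theta^2m^2+\bigl(4\theta^2+\tfrac1{16}\bigr)(m^\circ)^2\Bigr)\\
 &\le\cL+\eta\Bigl(\bigl(8\theta^2-\tfrac18\bigr)\|\bm\omega^\circ\|^2+\bigl(\tfrac12+64\theta^2\bigr)\cL+32\theta^2D^2\Bigr)\\
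 &\le\bigl(1+\tfrac35\eta\bigr)\cL+32\eta\theta^2D^2,
\end{align*}
where we used $\theta\le1/100$.
Equivalently,
\begin{align*}
 \cL^+-80\theta^2D^2\le\frac{1+3\eta/5}{1+\eta}\,\bigl(\cL-80\theta^2D^2\bigr),
\end{align*}
and the factor is at most $1-\eta/4$.
Initially $\mu=0$, so $\cL\le\kappa^2D^2$ by \eqref{eq:breg} and \eqref{eq:init}.
Thus $\cL\le\kappa^2D^2$ after every update, and $\cL\le81\theta^2D^2$ after $J$ updates.
The final state therefore satisfies
\begin{align*}
 \|\bm v-\bm\Delta\|\le13\theta D,\qquad\mu\le36\theta D\le D,\qquad R\le6D.
\end{align*}

\emph{The output.}
The number $N_P$ differs from $\sum_{\text{columns }k}(\Pi\bm v)_k^2$ by $S_P^\ell(\bm u)-S_P(\bm u)$.
By Lemma~\ref{lem:sample},
\begin{align*}
 |N_P-D_P^2|\le\frac{\theta R^2}{8}+\|\bm\omega\|(2D+\|\bm\omega\|)\le33\theta D^2\le\frac\eps3D^2.
\end{align*}
The same argument applies to $N_D$, which proves \eqref{eq:norms}.
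Hence $\frac13D^2\le N_P+N_D\le\frac53D^2$, and so $0.19\,\eps D\le\rho\le0.44\,\eps D$.
The left-hand side of \eqref{eq:ball} equals $\|\bm v-\bm\Delta\|\le0.13\,\eps D$, which proves \eqref{eq:ball}.

\emph{The running time.}
We keep vectors supported on $T$ in reusable arrays of length $n+d$ and access only the entries we need.
Since $|T|\le2|\cM|$, step 1 takes time $\cO(|\cM|+r)$.
An evaluation of $F$, and also step 3, takes time $\cO((|\cM|+s_\ell)(r+1))$.
Every state that occurs, including the intermediate ones, has $\mu\le4\kappa D$ and hence $\|\bm u\|\le6\kappa D$.
Together with \eqref{eq:nu}, this gives $|\ell|\le|\log_2D|+\cO(\log2\kappa)$, so $s_\ell=\cO(s)$.
There are $2J=\cO(\sqrt\kappa\log(2\kappa/\eps))$ evaluations of $F$.
Finally, a coordinate of $\bm v=g(\Pi C\bm u+\bm b)$ is obtained from the final state in time $\cO(r+1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
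In the instance scenario $D_P=\sqrt\lambda\|\tilde{\bm w}^*-\hat{\bm w}^*\|$.
A row $i\notin\Gamma$ is untouched, so $e_i=0$ and $|\Delta_i|\le|(\tilde K\bm\Delta)_i|$.
The row coordinates of $\tilde K\bm\Delta$ depend only on the column coordinates of $\bm\Delta$.
Hence $D_D^2\le\kappa D_P^2$ and $D^2\le(1+\kappa)D_P^2$.
Now apply \eqref{eq:ball} and \eqref{eq:norms}.
For the feature scenario, exchange rows and columns.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:lower}}

\begin{proof}[Proof of (a)]
We construct many old matrices with a common optimal pair, and show that their strings must be distinct.
Put $n'=\lfloor n/2\rfloor-1$, $d'=d-1$, $m=\max\{n',d'\}$ and $k=\min\{n',d',\lfloor\kappa/(128\eps^2)\rfloor\}$.
For small $c$ we have $k\ge1$.

\emph{The family.}
There is an absolute constant $c_0$ such that at least half of all $m\times k$ sign matrices have spectral norm at most $c_0\sqrt m$ \cite[Theorem 4.4.5]{vershynin2018}.
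By Hoeffding's inequality, a Hamming ball of radius $mk/4$ contains at most a fraction $e^{-mk/8}$ of all sign matrices.
So we can greedily select at least $\frac12e^{mk/8}$ sign matrices of norm at most $c_0\sqrt m$, any two of which differ in at least $mk/4$ entries.
Multiply each by $8\eps/\sqrt m$, transpose it if $d'>n'$, and pad it with zeros to an $n'\times d'$ matrix $Y$.
For small $c$, distinct members $Y,Y'$ satisfy
\begin{align*}
 \|Y\|\le\tfrac14,\qquad\|Y\|_F^2=64\eps^2k\le\tfrac\kappa2,\qquad\|Y-Y'\|_F\ge8\eps\sqrt k.
\end{align*}
Define the old matrix by
\begin{align*}
 \hat A=\frac{\hat Z}{\sqrt n}=\begin{pmatrix}\bm0&Y/\sqrt2\\ \bm0&-Y/\sqrt2\\ 1/2&\bm0^\top\\ \bm0&0\end{pmatrix},
\end{align*}
where the last block consists of one or two zero rows.
Then $\|\hat A\|_F^2<\kappa$, so all sufficiently small perturbations are admissible.

Here $h_k(t)=t$ for columns and $h_k(t)=t+n^{-1/2}$ for rows, so $g$ is the identity.
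The old solution $\hat{\bm\xi}^*$ equals $x_0:=2/(5\sqrt n)$ at the first column, $0$ at the other columns, $2x_0$ at row $2n'+1$, and $n^{-1/2}$ at the other rows.
It does not depend on $Y$.

\emph{The modifications.}
For $\bm f=(\bm f_P,\bm f_D)\in\RR^{d'}\times\RR^{n'}$, let $\iota\bm f$ be the vector with column part $(0,\bm f_P)$ and row part $(\bm f_D/\sqrt2,-\bm f_D/\sqrt2,\bm0)$.
The map $\iota$ is an isometry, and
\begin{align*}
 \hat K\iota=\iota K_Y,\qquad K_Y:=\begin{pmatrix}0&Y^\top\\-Y&0\end{pmatrix}.
\end{align*}
For small $\tau>0$, replace the last row of $\hat A$ by $\tau\sqrt n\,(0,\bm f_P)$.
Also replace the first $2n'$ entries of the first column by $-\tau(\bm f_D,-\bm f_D)/(\sqrt2x_0)$.
All these entries were zero, so the modification does not depend on $Y$.
It gives $\bm e=\tau\iota\bm f$, because the contributions to the coordinate of the first column cancel.
By \eqref{eq:fixed}, $\bm\Delta=\tau(I-\tilde K)^{-1}\iota\bm f$.
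Every skew-symmetric $K$ has $\|(I-K)^{-1}\|\le1$.
Therefore $\|\bm\Delta\|\le\tau\|\bm f\|$, and $\bm\Delta/\tau\to\iota R_Y\bm f$ as $\tau\to0$, where $R_Y:=(I-K_Y)^{-1}$.

\emph{Distinct strings.}
Suppose $Y\ne Y'$ receive the same string.
The decoder then returns the same intervals for both, so the two new solutions differ by at most $\eps\tau\|\bm f\|$ in each coordinate.
Letting $\tau\to0$, each coordinate of $(R_Y-R_{Y'})\bm f$ is at most $\sqrt2\eps\|\bm f\|$ in absolute value.
As $\bm f$ is arbitrary, every row of $R_Y-R_{Y'}$ has norm at most $\sqrt2\eps$.

On the other hand, put $E=K_Y-K_{Y'}$. Then
\begin{align*}
 R_Y-R_{Y'}=R_YER_{Y'}=E+(R_Y-I)ER_{Y'}+E(R_{Y'}-I).
\end{align*}
We have $\|R_Y-I\|=\|R_YK_Y\|\le\frac14$, and likewise for $Y'$.
So the last two terms together have Frobenius norm at most $\frac12\|E\|_F=\|Y-Y'\|_F/\sqrt2$.
The $k$ rows of $E$ indexed by the short side of the sign matrices have Frobenius norm $\|Y-Y'\|_F$.
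The same $k$ rows of $R_Y-R_{Y'}$ thus have Frobenius norm at least
\begin{align*}
 (1-1/\sqrt2)\cdot8\eps\sqrt k>\sqrt2\,\eps\sqrt k,
\end{align*}
a contradiction.
Hence $b\ge mk/8-1$.
The claim follows because $m=\Omega(n+d)$ and $m\min\{n',d'\}=n'd'=\Omega(nd)$.
\end{proof}

\begin{proof}[Proof of (b)]
In each situation, the vector in question is unchanged if and only if all its intervals reduce to its old coordinates.
The decoder can therefore decide whether that vector has changed.
We give families of old matrices, each with a common old optimal pair, for which these decisions reveal $\Omega(nd)$ bits.

Let $\tau>0$ be arbitrary, and put $\mathcal H_p:=\{\bm\sigma\in\{\pm1\}^p:\sigma_1=1\}$.
We use the following fact: for $\mathcal S\subseteq\mathcal H_p$, a vector $\bm\sigma\in\mathcal H_p$ is a nonnegative combination of members of $\mathcal S$ if and only if $\bm\sigma\in\mathcal S$.
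Indeed, the first coordinate forces the coefficients to sum to one, and $\bm\sigma$ is a vertex of the cube.

(b1) Let $p=\lfloor n/2\rfloor$.
For $\bm\sigma\in\mathcal H_p$ write $\bar{\bm\sigma}=(\bm\sigma,-\bm\sigma)$, followed by a zero if $n$ is odd.
For a set $\mathcal S=\{\bm\sigma_2,\dots,\bm\sigma_d\}\subseteq\mathcal H_p$ of size $d-1$, let $\hat Z$ have the columns $\bm1$ and $\bm1+\tau\bar{\bm\sigma}_j$, $j=2,\dots,d$.
By \eqref{eq:kkt}, the pair $\hat{\bm w}^*=(\frac12,\bm0)$, $\hat{\bm\alpha}^*=\frac12\bm1$ is optimal.

Replace the first column by $\bm1-\tau\bar{\bm\sigma}$ with $\bm\sigma\in\mathcal H_p$.
All coordinates of $n^{-1}\tilde Z^\top\hat{\bm\alpha}^*$ still equal $\frac12$.
So $\hat{\bm\alpha}^*$ remains optimal if and only if $\tilde Z\bm w=\frac12\bm1$ for some $\bm w\ge\bm0$.
This means $\sum_jw_j=\frac12$ and $w_1\bm\sigma=\sum_{j\ge2}w_j\bm\sigma_j$.
The first coordinate forces $w_1=\frac14$, so such a $\bm w$ exists exactly when $\bm\sigma\in\mathcal S$.
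The string thus determines $\mathcal S$, and
$b\ge\log_2\binom{2^{p-1}}{d-1}\ge(d-1)(p-1-\log_2d)=\Omega(nd)$.

(b2) Let $\mathcal S\subseteq\mathcal H_{d-1}$ have size $m=\lfloor n/2\rfloor-1$.
Let $\hat Z$ have the rows $(1,\tau\bm\sigma')$ for $\bm\sigma'\in\mathcal S$, then $\lceil n/2\rceil$ rows $(1,\bm0)$, and one zero row.
At $\hat{\bm w}^*=(1,\bm0)$ the last row has margin $0$ and all other rows have margin $1$.
Condition \eqref{eq:kkt} asks for $\sum_i\alpha_i\bm z_i=(n/4,\bm0)$, with $\alpha_n=1$ and $\alpha_i\in[0,1]$.
It is met by spreading the weight $n/4$ evenly over the rows $(1,\bm0)$, independently of $\mathcal S$.

Replace the zero row by $(0,-\tau\bm\sigma)$ with $\bm\sigma\in\mathcal H_{d-1}$.
The margins at $\hat{\bm w}^*$ do not change.
If $\hat{\bm w}^*$ remains optimal, then $\bm\sigma$ is a nonnegative combination of members of $\mathcal S$, so $\bm\sigma\in\mathcal S$.
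Conversely, if $\bm\sigma\in\mathcal S$, we meet \eqref{eq:kkt} by putting weight $1$ on the row $(1,\tau\bm\sigma)$ and spreading $n/4-1$ over the rows $(1,\bm0)$.
Thus $b\ge\log_2\binom{2^{d-2}}{m}\ge m(d-2-\log_2n)=\Omega(nd)$.

(b3) Let $m=\lfloor n/4\rfloor$ and $\bm\sigma_1,\dots,\bm\sigma_m\in\{\pm1\}^{d-1}$.
Let $\hat Z$ have the $2m$ rows $(0,\pm\tau\bm\sigma_l)$, one zero row, and $n_1=n-2m-1$ rows $(1,\bm0)$.
Condition \eqref{eq:kkt} reads
\begin{align*}
 \bm w=\frac1n\sum_{i\in[n]}(1-\bm z_i^\top\bm w)\,\bm z_i .
\end{align*}
So $\hat{\bm w}^*=(a,\bm0)$ with $a=n_1/(n+n_1)$, and the old optimal pair does not depend on the $\bm\sigma_l$.

Change the first entry of the row $(0,\tau\bm\sigma_l)$ to $1/a$, and replace the zero row by $(0,\tau\bm\sigma)$.
At $\bm w=\hat{\bm w}^*$, the right-hand side above changes by $(0,\tau(\bm\sigma-\bm\sigma_l)/n)$.
Hence the primal solution is unchanged if and only if $\bm\sigma=\bm\sigma_l$.
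The string determines every $\bm\sigma_l$, and $b\ge m(d-1)=\Omega(nd)$.

In each of the three families, $\hat Z$ tends to a fixed matrix of rank one as $\tau\to0$.
\end{proof}

\section{Bounds in Theorem~\ref{theo:main} for smoothed-hinge SVMs} \label{app:svm}

The working example of \cite{hanada2016} has $\psi(\bm w)=\frac\lambda2\|\bm w\|^2$ and $-\phi'(a)=\mathrm{clip}((1-a)/\gamma)$, where $\mathrm{clip}$ is the projection onto $[0,1]$.
The functions in \eqref{eq:fixed} are
\begin{align*}
 g_j(t)=t\quad(\text{columns}),\qquad
 g_i(t)=\sqrt{\frac\gamma n}\left[\mathrm{clip}\left(\frac{1-\hat{\bm z}_i^\top\hat{\bm w}^*}{\gamma}+\sqrt{\frac n\gamma}\,t\right)-\hat\alpha_i^*\right]\quad(\text{rows}).
\end{align*}
Here $\gamma\phi''$ is the indicator of $[1-\gamma,1]$, so Property C holds with $V=2$ although the Hessian is discontinuous.
In the spot and instance scenarios, the final state $(\bm u,\bm b)$ gives
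\begin{align*}
 \hat w_j^*+\frac{\bm c_j^\top\bm u+b_j-\rho}{\sqrt\lambda}\ \le\ \tilde w_j^*\ \le\ \hat w_j^*+\frac{\bm c_j^\top\bm u+b_j+\rho}{\sqrt\lambda}\qquad(j\in[d]).
\end{align*}
In the feature scenario the term $\bm c_j^\top\bm u$ is omitted for $j\in\Gamma$.
For instances of norm at most one and fixed $\lambda,\gamma,\eps,\delta$, these bounds use memory $\cO(n+d)$ and time $\cO(|\cM|)$, however many instances enter or leave the set of support vectors.

\end{document}
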